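# Certifying asymptotic stabilization from finite data: a nonlinear Hautus test in the Koopman framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the plants for which finitely many samples can certify asymptotic, rather than practical, stabilization. We consider smooth discrete-time systems with a known equilibrium at which the state Jacobian is invertible. The only further prior knowledge is a bound on a norm of sufficiently high order. The answer is a Hautus-type test, consisting of a Lie-rank condition at all eigenvalues of modulus at least one and a second-order frequency condition at those that are real and positive. If the plant passes, then for sufficiently dense and accurate data, one model predictive controller with terminal constraints stabilizes every plant consistent with the data. It does so from any prescribed compact subset of the null-controllable set and at an exponential, plant-dependent rate. The controller updates its surrogate from exact state measurements. If the plant fails, every finite data set is consistent with a plant that no controller stabilizes. Neither an invariant dictionary nor a stabilizable linearization is assumed.

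## I. Introduction

Model predictive control (MPC) is increasingly based on surrogate models learned from data, for instance by extended dynamic mode decomposition (EDMD) of the Koopman operator. Finitely many samples do not determine a nonlinear plant. A closed-loop guarantee must therefore hold for all plants that could have produced the data.

The first guarantees for EDMD-based MPC concern practical stability [1], [2]. Worthmann, Strässer, Schaller, Berberich, and Allgöwer [1] prove it for a scheme with terminal conditions. They observe an offset in one simulation and none in another, and ask whether asymptotic stability can be guaranteed. Positive answers have since been obtained for model errors that are proportional to state and input [3]–[6]. These results bound the optimal cost by a multiple of $\|x\|^2$, which for a smooth plant forces the linearization to be stabilizable. Proportional bounds alone cannot go further, since near the origin they do not distinguish a plant from its linearization. Kernel methods, however, start from a bound on higher derivatives. This leaves open for which plants the offset is unavoidable.

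In this article, we answer this question for smooth plants with a known equilibrium and invertible state Jacobian, when the prior knowledge is a smoothness bound of sufficiently high order (Theorem III.2). In the terminology of [7], we determine the plants for which some finite data set is informative for stabilizability. We show that for exactly these plants, some finite data set is informative for stabilization by a single controller with memory. As a by-product, we identify the interior of the set of stabilizable plants (Corollary III.3). An uncontrollable real eigenvalue $\lambda\ge1$ has to be handled by quadratic terms. For all other eigenvalues, terms of any order suffice.

The closest earlier work concerns known models. Control bifurcations with few uncontrollable modes are studied in [8], quadratic obstructions to controllability in [9], and stabilization through quadratic terms in [10]. Robust stabilization of driftless systems under structured perturbations is treated in [11]. To our knowledge, no necessary and sufficient condition was available. Our proofs use the vector fields of Jakubczyk and Sontag [12], homogeneous approximation [13], Coron's return method [14], and Willems' storage functions [15]. The special role of real eigenvalues is familiar from linear systems with positive inputs [16], and the use of rotating modes from [17]. The controller follows the principle of optimism among consistent models, and counting its mistakes is related to [18], [19].

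The article is organized as follows. Section II introduces the test. Section III presents the MPC scheme and the main result. Section IV contains the closed-loop analysis, the construction of the terminal conditions, and the converse. Examples and conclusions follow in Sections V and VI.

**Notation.** We write $[a:b]=\mathbb Z\cap[a,b]$. The closed ball of radius $r$ around $x$ is $\mathcal B_r(x)$, and $\mathcal B_r=\mathcal B_r(0)$. Smooth means $C^\infty$. Vector fields act on functions as derivations, and $\varphi^*X=(D\varphi)^{-1}X\circ\varphi$. For $\theta\in(0,1)$, $\ell_\theta$ is the Banach space of sequences with finite norm $\|z\|_\theta=\sup_{t\ge0}\theta^{-t}\|z_t\|$.

## II. The Koopman operator and a nonlinear Hautus test

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact convex neighborhoods of the origin. Put $\Omega=\mathbb X\times\mathbb U$ and $z=(x,u)$. A *plant* is a smooth map $g:\Omega\to\mathbb R^n$ with $g(0)=0$. A *trajectory* of $g$ is a sequence $z_t=(x_t,u_t)$ with $x_{t+1}=g(z_t)$. The true plant is
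$$x^+=f(x,u),\qquad A=\partial_xf(0),\quad B=\partial_uf(0).$$
Throughout, $A$ is assumed to be invertible. This holds automatically if $f$ results from zero-order-hold sampling of a smooth control-affine system at an equilibrium.

With $f_u=f(\cdot,u)$, the Koopman operator is $\mathcal K_u\psi=\psi\circ f_u$. Near the origin, its dependence on the input is described by
$$\partial_{u_i}\mathcal K_u\psi=X_{i,u}\mathcal K_u\psi,\qquad X_{i,u}:=(Df_u)^{-1}\partial_{u_i}f_u. \tag{1}$$
We call the germs of vector fields
$$(f_0^t)^*\big(\partial_u^\alpha X_{i,u}|_{u=0}\big),\qquad t\in\mathbb Z,\ i\in[1:m],\ \alpha\in\mathbb N_0^m,$$
*generators* of weight $|\alpha|+1$. Let $\mathcal L_j$ be the span of the generators and their iterated Lie brackets of total weight at most $j$, and let
$$T_j:=\{X(0)\mid X\in\mathcal L_j\},\qquad T_0:=\{0\}.$$
These subspaces are nested and $A$-invariant, and $T_1$ is the reachable subspace of $(A,B)$. The value at the origin of a bracket of weight $j$ depends continuously on the derivatives of $f$ at $0$ up to order $j$.

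For $w\in\mathbb R^n$, let $H_w$ be the Hessian of $w^\top f$ at $0$. For $\zeta\in\mathbb C$, define the Hermitian matrix
$$\Pi_w(\zeta):=\Gamma(\zeta)^*H_w\Gamma(\zeta),\qquad 
\Gamma(\zeta):=\begin{bmatrix}\operatorname{adj}(\zeta I-A)B\\ \det(\zeta I-A)I_m\end{bmatrix}.$$

**Definition II.1 (Nonlinear Hautus test).** Let $q\ge2$ and $\theta\in(0,1]$. The plant satisfies $\mathrm H(q,\theta)$ if the following two conditions hold.

- **(H1)** No $w\in\mathbb C^n\setminus\{0\}$ with $w^\top A=\mu w^\top$ and $|\mu|\ge\theta$ annihilates $T_q$.
- **(H2)** For every real $\lambda\ge\theta$ and every $w\in\mathbb R^n\setminus\{0\}$ with $w^\top A=\lambda w^\top$ and $w^\top B=0$, the matrix $\Pi_w(\zeta)$ has a negative eigenvalue for some $\zeta$ with $|\zeta|^2=\lambda$.

The plant *passes the test* if it satisfies $\mathrm H(q,1)$ for some $q$.

If $(A,B)$ is stabilizable, then for $\theta=1$ condition (H1) holds and (H2) is void. We next show that the test is an open condition.

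**Lemma II.2.** If $f$ satisfies $\mathrm H(q,1)$, there is $\theta\in(0,1)$ such that every plant sufficiently $C^q$-close to $f$ satisfies $\mathrm H(q,\theta)$ and has an invertible state Jacobian without eigenvalues of modulus $\theta$.

*Proof.* Suppose that plants $g_i\to f$ violate $\mathrm H(q,\theta_i)$ with $\theta_i\to1$. Along a subsequence, the same condition is violated, and the eigenvalues and normalized eigenvectors converge. Annihilating a given bracket and positive semidefiniteness of $\Pi_w(\sqrt\lambda e^{\mathrm i\phi})$ for given $\phi$ are closed conditions. Hence $f$ violates $\mathrm H(q,1)$, a contradiction. Finally, increase $\theta$ slightly to avoid the moduli of the eigenvalues of $A$, and shrink the neighborhood. ∎

A *linear loop* is a finitely supported trajectory of $x^+=Ax+Bu$ with $x_0=0$. For $(\lambda,w)$ as in (H2), put
$$J_w(z):=\tfrac12\sum_{t\ge0}\lambda^{-t}z_t^\top H_wz_t.$$

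**Lemma II.3.** The pair $(\lambda,w)$ meets the requirement in (H2) if and only if $J_w(z)<0$ for some linear loop $z$.

*Proof.* Put $\hat z(\zeta)=\sum_tz_t\zeta^{-t}$. Linear loops correspond to the real polynomials in $\zeta^{-1}$ with $(\zeta I-A)\hat x=B\hat u$. By Parseval's identity, $2J_w(z)$ is the mean of $\hat z^*H_w\hat z$ over the circle $|\zeta|^2=\lambda$. Off the spectrum of $A$, we have $\hat z=\Gamma\hat u/\det(\zeta I-A)$. Thus $\Pi_w\succeq0$ on the circle implies $J_w\ge0$.

Otherwise, $v_0^*\Pi_wv_0<0$ on some arc in the upper half-plane for some vector $v_0$. Let $v$ equal $v_0$ on this arc, $\bar v_0$ on the conjugate arc, and zero elsewhere. A long Fourier partial sum $\tilde v$ of $v$ has real coefficients, and $\tilde v^*\Pi_w\tilde v$ has negative mean. For large $N$, $\hat z=\zeta^{-N}\Gamma\tilde v$ is the required loop. ∎

Let a linear loop be supported in $[0:N-1]$. Let $x_N(r)$ be the state of $f$ reached from $0$ with the inputs $ru_t$. Taylor expansion gives
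$$x_N(r)=O(r^2),\qquad \psi(x_N(r))=r^2\lambda^{N-1}J_w(z)+O(r^3) \tag{2}$$
for every smooth observable $\psi$ with $\psi(0)=0$ and $D\psi(0)=w^\top$.

## III. Data-driven MPC with terminal conditions

A norm $\|\cdot\|_*$ has *order* $s$ if $\|g\|_{C^s(\Omega)}\le\|g\|_*\le C\|g\|_{C^{s'}(\Omega)}$ for some $C$ and $s'$. Examples are the $C^s$-norm and, up to scaling, the native-space norms of sufficiently smooth Wendland kernels used in kernel EDMD [5].

We are given a bound $L>\|f\|_*$, a finite set $\mathcal D\subset\Omega$, and samples $y_z$ with $\|y_z-f(z)\|\le\nu$ for $z\in\mathcal D$. The set of *consistent plants* is
$$\Sigma:=\{\text{plants }g\mid \|g\|_*\le L,\ \|g(z)-y_z\|\le\nu\ \ \forall z\in\mathcal D\}.$$
The fill distance of $\mathcal D$ is $\max_{z\in\Omega}\operatorname{dist}(z,\mathcal D)$. The *null-controllable set* $\mathcal N$ consists of the initial states of those trajectories of $f$ that satisfy $u_t\in\mathbb U$, $x_t\in\operatorname{int}\mathbb X$, and $x_t\to0$.

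We use the stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. The design parameters are a compact set $\mathbb S\subseteq\mathbb X$ and numbers $\eta\in(0,\frac12]$, $\theta\in(0,1)$, and $c>0$.

**Algorithm III.1 (MPC with shrinking terminal region).** The controller runs in cycles. If a cycle starts at $x=0$, apply $u=0$ from then on. Otherwise:

1. Set $\sigma=\min\{\|x\|,\eta\}$ and $\tau=\sigma^2/2$. Let $N$ be the least positive integer with $c\theta^N\le\tau$.
2. Minimize $\sum_{t=0}^{N-1}\ell(\hat x_t,u_t)$ over inputs $u_t\in\mathbb U$ and over surrogates $\hat g\in\Sigma$ that reproduce all closed-loop transitions measured so far, subject to
$$\hat x_0=x,\qquad \hat x_{t+1}=\hat g(\hat x_t,u_t),\qquad \mathcal B_\eta(\hat x_{t+1})\subseteq\mathbb S,\qquad \|\hat x_N\|\le\tau.$$
Any feasible choice with at most twice the infimal cost may be used.
3. Apply $u_0,u_1,\dots$ and measure the states $x_t$. *Abort* the cycle as soon as $\|x_t-\hat x_t\|>\tau$ for some $t\in[1:N]$. Otherwise, the cycle is *completed* after $N$ steps. Then start the next cycle.

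Closed-loop measurements are assumed to be exact. Our main result is the following dichotomy.

**Theorem III.2.** Let $f$ be a plant with invertible $A$.

**(a)** If $f$ passes the test, then $\mathcal N$ is a neighborhood of the origin, and there is $s_0$ with the following property. For every norm of order $s\ge s_0$, every $L>\|f\|_*$, and every compact $\mathbb X_0\subset\mathcal N$, there are design parameters and $\varepsilon_0>0$ such that the following holds whenever the fill distance and $\nu$ are at most $\varepsilon_0$. For every $g\in\Sigma$ and $x(0)\in\mathbb X_0$, Algorithm III.1 applied to $g$ is recursively feasible, respects the constraints, and yields
$$\|(x(k),u(k))\|\le C\|x(0)\|^\gamma\vartheta^k\qquad\forall k\in\mathbb N_0. \tag{3}$$
The constants $C,\gamma>0$ and $\vartheta\in(0,1)$ may depend on $g$, but not on $x(0)$.

**(b)** If $f$ fails the test, then for every norm of any order, every $L>\|f\|_*$, and every finite data set, even with $\nu=0$, there are $g\in\Sigma$, a smooth observable $\psi$, and numbers $\lambda'>1$, $\rho>0$ such that
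$$\psi(g(x,u))\ge\lambda'\psi(x)\qquad\forall (x,u)\in\mathcal B_\rho, \tag{4}$$
and $\psi$ is positive at states arbitrarily close to $0$. Every trajectory $(x_t,u_t)$ of $g$ from such a state leaves $\mathcal B_\rho$.

Inequality (4) says that $\psi$ is a super-eigenfunction of the Koopman operators of $g$ for all small inputs. It rules out every controller, including one that knows $g$. Stability refers here to state and input. If $B$ is injective and $f(0,u)\ne0$ for $u\ne0$, then small states force small inputs for all plants $C^1$-close to $f$, and the distinction disappears.

Call a plant *Lyapunov stabilizable* if, for every $\rho>0$, each sufficiently small state admits a trajectory in $\mathcal B_\rho$.

**Corollary III.3.** For a plant $f$ with invertible $A$, the following are equivalent.

1. $f$ passes the test.
2. For some $s$, all plants sufficiently $C^s$-close to $f$ are Lyapunov stabilizable.
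3. For some $q$ and $\theta<1$, every plant $g$ sufficiently $C^q$-close to $f$ has trajectories with $\|z_t\|\le C_g\|x_0\|^{1/(q+1)}\theta^t$ from all sufficiently small $x_0$.

## IV. Analysis of the MPC scheme and construction of the terminal conditions

We first analyze the closed loop under the following assumption. It is verified in Subsection IV-B for plants that pass the test.

**Assumption IV.1 (Terminal conditions).** There are $q\in\mathbb N$ and $\Lambda\in[2,1/\eta]$ such that:

- **(A1)** All plants in $\Sigma$ are $\Lambda$-Lipschitz, and any two differ by at most $\eta/2$ on $\Omega$.
- **(A2)** For all $g\in\Sigma$ and $x_0\in\mathbb S$, there is a trajectory of $g$ with $u_t\in\mathbb U$, $\mathcal B_\eta(x_{t+1})\subseteq\mathbb S$, and $\|x_t\|\le c\theta^t$ for all $t\ge0$.
- **(A3)** For each $g\in\Sigma$ there is $C_g$ such that, for all sufficiently small $x_0$, this trajectory can be chosen with $\|z\|_\theta\le C_g\|x_0\|^{1/(q+1)}$.

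### A. MPC closed-loop analysis

The inputs may be much larger than the state. A prediction error can then enlarge the state, which calls for still larger inputs and may cause a larger error. We show that smoothness stops this escalation after a bounded number of rounds.

**Proposition IV.2.** Let Assumption IV.1 hold and put $p=3+2\log\Lambda/\log(1/\theta)$. If the norm has order $s>4p(q+2)$, then Algorithm III.1 is recursively feasible, respects the constraints, and satisfies (3) for all $g\in\Sigma$ and $x(0)\in\mathbb S$.

*Proof.* Fix $g\in\Sigma$. All constants below are independent of $x(0)$.

*Feasibility.* By (A2), the surrogate $\hat g=g$ is feasible at every state in $\mathbb S$. Within a cycle, let $z_t$ be the actual state-input pairs and $d_t=\|x_t-\hat x_t\|$. Then
$$d_{t+1}\le\Lambda d_t+\|(g-\hat g)(z_t)\|. \tag{5}$$
If $d_t\le\tau$, this gives $d_{t+1}\le\Lambda\eta^2/2+\eta/2\le\eta$. Hence the state never leaves $\mathbb S$.

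*Levels.* Put $\varrho_j=2^{-2^j}$. A cycle has *level* $j\in\mathbb N_0$ if $\varrho_{j+1}<\sigma\le\varrho_j$. A completed cycle ends in $\mathcal B_{\sigma^2}$, so it raises the level.

For small $\sigma$, (A3) bounds the cost by $C\sigma^{2/(q+1)}$. Put $a=1/(q+2)$. Then there is $j_0$ such that, in a cycle of level $j\ge j_0$, all pairs $z_t$ and the final state have norm at most $\varrho_j^a$. Such a cycle lowers the level by at most $b:=\lceil\log_2(q+2)\rceil$, where we take $j_0\ge b$.

If a cycle is aborted, (5) yields a visited pair $z$ with $\|(g-\hat g)(z)\|\ge\tau\Lambda^{-N}$. Let $e$ be the scalar component of $g-\hat g$ in the direction of this error. Then $e$ vanishes at all pairs visited in earlier cycles, and its $C^s$-norm is bounded in terms of $L$. The pairs $z$ belonging to aborts of a fixed level are therefore uniformly separated, so each level has boundedly many aborts. By the choice of $N$ and $p$, we may increase $j_0$ so that aborts of level $j\ge j_0$ satisfy
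$$\|z\|\le\varrho_j^{a},\qquad |e(z)|\ge\sigma^p\ge\varrho_j^{2p}. \tag{6}$$

*Counting aborts.* Let $M$ be the dimension of the space of polynomials in $z$ of degree less than $s$. Consider aborts of levels $j_1,j_2,\dots\ge j_0$ in chronological order, with associated pairs $(e_i,z_i)$, and write $r_i=\varrho_{j_i}$. The matrix $W=(e_i(z_l))_{i,l}$ is upper triangular, has bounded entries, and satisfies $|W_{ii}|\ge r_i^{2p}$. Taylor expansion of the $e_i$ at $0$ gives
$$W=W_0+E,\qquad \operatorname{rank}W_0\le M,\qquad |E_{il}|\le Cr_l^{as}.$$
Since $as>4p$, the following two statements hold after increasing $j_0$ once more.

(i) *There are fewer than $2M$ aborts of any level $j\ge j_0$.* For $2M$ such aborts, $|\det W|\ge\varrho_j^{4pM}$. Expanding $\det(W_0+E)$ by columns, every nonzero term contains at least $M$ columns of $E$. Thus $|\det W|\le C\varrho_j^{asM}$, a contradiction.

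(ii) *There are no $M+1$ aborts with levels $j_1>\dots>j_{M+1}\ge j_0$.* For such aborts, $r_{l+1}\ge r_l^{1/2}$. By back substitution, the entries in row $l$ of $W^{-1}$ are bounded by
$$C\prod_{i\ge l}r_i^{-2p}\le Cr_l^{-4p}.$$
Hence $\|EW^{-1}\|\le C\max_lr_l^{as-4p}<1$. So $W_0=(I-EW^{-1})W$ has rank $M+1$, a contradiction.

*Conclusion.* After a cycle of level $j\ge j_0+bM$ has started, the level never falls below $j-bM$. Otherwise, consider for each $i\in[0:M]$ the first subsequent drop below $j-ib$. It is caused by an abort with level in $[j-ib:j-ib+b-1]$, and these aborts contradict (ii).

After a completed cycle of level $j$, a return to level $j$ requires an abort with level in $[j+1:j+b]$ or in $[j+1:j_0]$. By (i) and the bound for low levels, the number of cycles per level is bounded uniformly in $j$. A cycle of level $j$ lasts at most $C2^j$ steps.

Let $j$ be the highest level of a cycle started up to time $k$. It follows that $k\le C'2^j$ and
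$$\|(x(k),u(k))\|\le C\varrho_j^{\gamma'},\qquad\gamma'=a2^{-bM},$$
where compactness of $\Omega$ covers the case $j<j_0+bM$. Now $\varrho_j\le2^{-k/C'}$ and $\varrho_j\le\|x(0)\|^{1/2}$. The geometric mean of these bounds gives (3). If a cycle starts at $0$, then (3) is trivial from that time on. ∎

### B. Construction of the terminal conditions

We look for small excursions from the origin back to the origin along which the linearization can be steered. They are first constructed for a homogeneous model. In Lemma IV.3 and Proposition IV.5, the objects $A$, $B$, and $T_j$ refer to the plant $g$. The first lemma adapts a classical construction [13] to discrete time.

**Lemma IV.3.** Let $g$ be a plant with invertible $A$, let $q\ge1$, and put $d=\dim T_q$. There are local coordinates with weights $\omega_1\le\dots\le\omega_d\le q$ and $\omega_i=q+1$ for $i>d$ such that the following holds.

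1. $T_j=\operatorname{span}\{\mathrm e_i\mid\omega_i\le j\}$ for $j\le q$, where $\mathrm e_i$ are the unit vectors.
2. Give the inputs weight one. Then the Taylor series of the $i$th component of $g$ contains only monomials of weighted degree at least $\omega_i$. Thus, with $\Delta_r=\operatorname{diag}(r^{\omega_i})$, the maps
$$g^{[r]}(x,u):=\Delta_r^{-1}g(\Delta_rx,ru)$$
converge as $r\to0$, with all derivatives on bounded sets, to a polynomial map $h$. Grouping the coordinates by weight, $h$ reads
$$\xi_j^+=A_j\xi_j+p_j(\xi_1,\dots,\xi_{j-1},u),\qquad j\in[1:q+1]. \tag{7}$$
Here $p_j$ is homogeneous of weighted degree $j$. The matrix $A_j$ is induced by $A$ on $T_j/T_{j-1}$ for $j\le q$, and on $\mathbb R^n/T_q$ for $j=q+1$.
3. From every initial state of the subsystem $(\xi_1,\dots,\xi_q)$, there is a finite input sequence at which the map from inputs to the final state is a submersion. We call such a sequence *submersive*.

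*Proof.* Choose brackets $Y_1,\dots,Y_d$ of weights $\omega_1\le\dots\le\omega_d$ such that the $Y_i(0)$ with $\omega_i\le j$ form a basis of $T_j$. Complete them to a basis of $\mathbb R^n$ by vectors $v_i$, $i>d$. We use the chart
$$x\mapsto \exp(x_dY_d)\circ\dots\circ\exp(x_1Y_1)\Big(\sum_{i>d}x_iv_i\Big).$$
This proves 1). Moreover, $\partial^\alpha\psi(0)=(Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}\psi)(0)$ for multi-indices $\alpha$ supported in $[1:d]$.

A *word* of weight at most $j$ is a product $X_1\cdots X_l$ with $X_i\in\mathcal L_{j_i}$ and $\sum j_i\le j$. The empty word has weight zero. For $j\le q$, the functional $\psi\mapsto(X_1\cdots X_l\psi)(0)$ is a linear combination of the $\partial^\alpha\psi(0)$ with $\sum\alpha_i\omega_i\le j$. This follows by induction on $l$. Indeed, the factors commute up to shorter words of weight at most $j$. Each $X_i$ is a combination of fields $Y_{i'}\in\mathcal L_{j_i}$ and a field in $\mathcal L_{j_i}$ that vanishes at $0$. A factor vanishing at $0$ contributes nothing once it has been moved to the front.

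Consequently, for $j\le q+1$, an observable has weighted order at least $j$ if and only if all words of weight less than $j$ annihilate it at $0$. This property is preserved by $\mathcal K_0$, because each $\mathcal L_j$ is invariant under pullback by $g_0^{\pm1}$. By repeated use of (1), $\partial_u^\alpha\mathcal K_u\psi|_{u=0}$ is a combination of words of weight $|\alpha|$ applied to $\mathcal K_0\psi$. Taking $\psi=x_i$ proves 2).

The bracket expression defining $Y_i$, evaluated for $g^{[r]}$, equals $r^{\omega_i}\Delta_r^*Y_i$ and has the value $\mathrm e_i$ at $0$. Evaluated for $h=h^{[r]}$, it therefore gives a homogeneous polynomial field with the value $\mathrm e_i$ at $0$. By homogeneity, this field equals $\partial_i$ plus components of weight greater than $\omega_i$. So the brackets of the subsystem $(\xi_1,\dots,\xi_q)$ span $\mathbb R^d$ at every point.

Fix an initial state of this subsystem and an input sequence at which the final-state map has maximal rank, among sequences of all lengths. Its local image is a submanifold. Append $t\ge0$ zero inputs and an arbitrary input $u$. Since each $h_u$ is a diffeomorphism, maximality shows that the field $(h_0^t)^*X_{i,u}$ of the subsystem is tangent to the submanifold. Hence so are all generators with $t\ge0$.

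Pullback by $h_0$ is an invertible linear map on the finite-dimensional space of homogeneous fields of a given weight. Its inverse is a polynomial in it, so the generators with $t<0$ are tangent as well. Thus all brackets are tangent, and the submanifold has dimension $d$. ∎

For $z\in\ell_\theta$, put
$$G_g(z):=\big(x_0,\ (x_{t+1}-g(z_t))_{t\ge0}\big)\in\mathbb R^n\times\ell_\theta.$$
A *loop* is a zero of $G_g$. It is *regular* if $DG_g(z)$ is surjective.

**Lemma IV.4.** Let $\bar z$ be a regular loop of $g$ with values in the interior of a compact convex neighborhood $\Omega'$ of $0$, and let $\rho>0$. Then there is $\delta>0$ with the following property. If $\tilde g$ is smooth with $\tilde g(0)=0$ and $\|\tilde g-g\|_{C^1(\Omega')}\le\delta$, then every $x_0\in\mathcal B_\delta$ admits a trajectory $z$ of $\tilde g$ with $\|z-\bar z\|_\theta\le\rho$. For $x_0=0$, it is a regular loop of $\tilde g$.

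*Proof.* We use Graves' theorem [20]. For a bounded linear surjection $\mathcal T$ between Banach spaces, there is $c_0>0$ such that $G(\mathcal B_\rho(\bar z))\supseteq\mathcal B_{c_0\rho}(G(\bar z))$ whenever $G-\mathcal T$ is $c_0$-Lipschitz on $\mathcal B_\rho(\bar z)$.

Take $\mathcal T=DG_g(\bar z)$. For small $\rho$ and $\delta$, the derivative $DG_{\tilde g}$ is as close to $\mathcal T$ on $\mathcal B_\rho(\bar z)$ as we wish, and in particular surjective. Since $\tilde g(0)=g(0)=0$, we have $\|G_{\tilde g}(\bar z)\|\le C\delta$. Hence $(x_0,0)\in G_{\tilde g}(\mathcal B_\rho(\bar z))$ for small $\delta$. ∎

**Proposition IV.5.** Let $g$ satisfy $\mathrm H(q,\theta)$ with $\theta<1$, and let $A$ be invertible without eigenvalues of modulus $\theta$. Then $g$ has regular loops of arbitrarily small norm. Moreover, every sufficiently small $x_0$ admits a trajectory with $\|z\|_\theta\le C_g\|x_0\|^{1/(q+1)}$.

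*Proof.* We construct a regular loop of the model $h$ in (7).

*Step 1: The spectrum.* By (H1), $A_{q+1}$ has spectral radius less than $\theta$.

By Lemma IV.3, finitely many inputs $ru_t$ applied to $g$ from $0$ produce $\xi_j=O(r^j)$. Suppose that a real left eigenvector $w$ with eigenvalue $\lambda\ge\theta$ annihilates $T_2$. Then $w^\top$ is the differential of a combination of coordinates of weight at least three. By (2), $J_w$ vanishes on all linear loops, contradicting (H2) and Lemma II.3. So no $A_j$ with $j\ge3$ has an eigenvalue in $[\theta,\infty)$.

It follows that every real left eigenvector $w_2$ of $A_2$ with eigenvalue $\lambda\ge\theta$ extends to a left eigenvector $w$ of $A$ that annihilates $T_1$. By (H2), Lemma II.3, and (2), some input sequence steers $h$ from $0$ to a state with
$$\xi_1=0,\qquad w_2^\top\xi_2<0. \tag{8}$$

After a linear change of coordinates within each group $\xi_j$, the model becomes a cascade of blocks, ordered by weight. The first block consists of $\xi_1$ and the spectral component of $\xi_2$ for the eigenvalues of modulus greater than $\theta$. Each further block has the form
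$$y^+=\mu y+p(x,u),\qquad y\in\mathbb F, \tag{9}$$
where $x$ collects the preceding blocks, $\mathbb F=\mathbb R$ for real $\mu$, and $\mathbb F=\mathbb C$ otherwise. Either $|\mu|<\theta$, or else $\mu\notin(0,\infty)$ and the block has weight at most $q$.

A *truncation* is the system formed by the first several blocks. It is *null controllable* if each of its states admits a trajectory in $\ell_\theta$.

*Step 2: In a truncation with weights at most $q$, every loop that starts with a submersive input sequence is regular.* We have to solve
$$\delta x_{t+1}=\mathsf A_t\delta x_t+\mathsf B_t\delta u_t+v_t$$
in $\ell_\theta$ for given $\delta x_0$ and $v\in\ell_\theta$, where $(\mathsf A_t,\mathsf B_t)$ is the linearization along the loop. The matrices $\mathsf A_t$ are invertible and converge to a matrix without eigenvalues of modulus $\theta$.

For the limit matrix, with $\delta u=0$ and free initial value, the equation has a bounded solution operator on $\ell_\theta$. It sums forward on the spectral subspace inside the circle of radius $\theta$ and backward on the one outside. A Neumann series then solves the actual equation for all large $t$. Continue this solution backward to the end of the submersive segment, and choose $\delta u$ on that segment to connect it to $\delta x_0$.

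*Step 3: The first block is null controllable.* It has the form
$$\xi_1^+=A_1\xi_1+B_1u,\qquad y^+=Fy+p(\xi_1,u),$$
where $(A_1,B_1)$ is controllable and $p$ is quadratic. To a linear loop $z$ of $(A_1,B_1)$, assign the value $V(z)=\sum_tF^{-t-1}p(z_t)$. This loop steers $(0,-V(z))$ to the origin. It thus suffices to show that every vector is a value.

By Lemma IV.3, an open set of states is reachable from $0$ at a fixed time. Fixing $\xi_1$ in this set and using one sequence to return it to $0$, we see that the values have nonempty interior. Together with (8) and compactness, this gives finitely many values $V_1,\dots,V_l$ with two properties:

- No complex left eigenvector of $F$ annihilates all $V_i$.
- Every real left eigenvector $w$ of $F$ with positive eigenvalue satisfies $w^\top V_i<0$ for some $i$.

Delaying a loop multiplies its value by a power of $F^{-1}$ and preserves both properties. So we may assume that the loops occupy disjoint intervals in $[0:n_0-1]$. We take $n_0$ to be an odd prime so large that $\mu\mapsto\mu^{n_0}$ is injective on the spectrum of $F$. As $F$ is invertible, $F$ and $F^{n_0}$ then have the same eigenvectors.

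By scaling and concatenation, every element of the convex cone $\mathcal C$ generated by the vectors $F^{-kn_0}V_i$, $k\ge0$, is a value. Suppose that $\mathcal C$ is not the whole space. Then the closed cone
$$\mathcal C'=\{w\mid w^\top v\ge0\ \ \forall v\in\mathcal C\}$$
is nontrivial and invariant under $(F^{-n_0})^\top$.

If $\mathcal C'$ contains a line, its lineality space is invariant and annihilates all $V_i$. Its complexification contains an eigenvector, contradicting the first property. Otherwise, $\mathcal C'$ has a compact convex base. Brouwer's theorem then gives a left eigenvector $w\in\mathcal C'$ of $F^{-n_0}$ with positive eigenvalue. Since $n_0$ is odd, its eigenvalue for $F$ is positive too, contradicting the second property.

*Step 4: Appending a block (9) preserves null controllability.* This is clear if $|\mu|<\theta$. Let $|\mu|>\theta$, and let $j\le q$ be the weight of $y$. For a trajectory $z\in\ell_\theta$ of the preceding truncation, put
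$$V(z):=\sum_{t\ge0}\mu^{-t-1}p(z_t).$$
This functional is continuous on $\ell_\theta$. The initial value $y_0=-V(z)$ yields $y_t=O(\theta^t)$. Let $\mathcal V(x)\ne\emptyset$ be the closure of the set of values of trajectories starting at $x$. We claim that $\mathcal V(x)=\mathbb F$.

By Lemma IV.3, two submersive sequences of equal length steer the extended truncation from $0$ to states $(x',y')$ and $(x',y'')$ with $y'\ne y''$. Continue both by the same trajectory in $\ell_\theta$ from $x'$. This gives two loops of the preceding truncation with different values, and both are regular by Step 2. Let $\bar z$ be one of them with $V(\bar z)\ne0$.

Now let $z\in\ell_\theta$ be a trajectory from $x$, let $\beta>0$, and put $r_N=(\beta|\mu|^N)^{1/j}$. All coordinates of $x$ have weight at most $j$, so
$$\|\Delta_{r_N}^{-1}x_N\|\le C\theta^N\max\{1,\beta^{-1}|\mu|^{-N}\}\to0.$$
By Lemma IV.4, there are trajectories starting at $\Delta_{r_N}^{-1}x_N$ that converge to $\bar z$ in $\ell_\theta$. By homogeneity, their dilations by $r_N$ are trajectories starting at $x_N$. Follow $z$ until time $N$ and then switch to the dilated trajectory. The resulting value is
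$$V(z)+\beta\,(|\mu|/\mu)^N\,V(\bar z)+o(1)\qquad(N\to\infty).$$

Every power of $|\mu|/\mu$ is an accumulation point of the sequence of these powers. Hence $\mathcal V(x)$ is invariant under translation by $\beta(|\mu|/\mu)^kV(\bar z)$ for all $\beta>0$ and $k\ge0$. Since $\mu\notin(0,\infty)$, finite sums of these numbers exhaust $\mathbb F$. This proves the claim.

So the states of the extended truncation that admit a trajectory in $\ell_\theta$ are dense. By Lemma IV.3, an open set is reachable from every state. Hence every state admits such a trajectory.

*Step 5: Return to $g$.* By Steps 3 and 4, the subsystem $(\xi_1,\dots,\xi_q)$ is null controllable. A submersive sequence from $0$ can therefore be completed to a loop, which is regular by Step 2. Since $A_{q+1}$ has spectral radius less than $\theta$, the equation for $\xi_{q+1}$ and its linearization can be solved forward in $\ell_\theta$. We obtain a regular loop of $h$.

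Apply Lemma IV.4 to $h$ and $g^{[r]}$. There are $\delta,C>0$ such that, for all small $r$, every state in $\mathcal B_\delta$ admits a trajectory of $g^{[r]}$ of norm at most $C$, and the one from $0$ is a regular loop. Undoing the dilation, every $x_0$ with $\|x_0\|\le\delta r^{q+1}$ admits a trajectory of $g$ of norm at most $Cr$, and the one from $0$ is again regular. Returning to the original coordinates only changes the constants. ∎

*Proof of Theorem III.2(a).* Let $f$ satisfy $\mathrm H(q,1)$ and take $\theta$ from Lemma II.2. Let $\Lambda$ be the Lipschitz constant of $f$ plus two, and let $s_0$ be the least integer greater than $4p(q+2)$. For $s\ge s_0>q$, the Arzelà–Ascoli theorem shows that
$$\varepsilon:=\sup_{g\in\Sigma}\|g-f\|_{C^q(\Omega)}$$
tends to zero with the fill distance and $\nu$. By Proposition IV.2, it remains to verify Assumption IV.1 for small $\varepsilon$ with some $\mathbb S\supseteq\mathbb X_0$.

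By Proposition IV.5, $\mathcal N$ contains a ball $\mathcal B_\rho$. We take $\rho$ so small that $\Omega$ contains the ball of radius $\rho$, and enlarge $\mathbb X_0$ to contain $\mathcal B_\rho$. Apply Lemma IV.4 to a small regular loop of $f$. This gives $\delta\in(0,\rho/2)$ such that, for small $\varepsilon$, every $g\in\Sigma$ has a trajectory with $\|z\|_\theta\le\rho/2$ from every state in $\mathcal B_\delta$.

For each $x\in\mathbb X_0$, choose a trajectory $x=x_0,\dots,x_{N_x}$ of $f$ in $\operatorname{int}\mathbb X$ with inputs in $\mathbb U$ and $\|x_{N_x}\|\le\delta/2$. Choose $\eta_x>0$ such that the balls of radius $(2\Lambda)^t\eta_x$ around $x_t$ lie in $\mathbb X$ and the last one lies in $\mathcal B_\delta$. Finitely many of the initial balls cover $\mathbb X_0$. Let $\mathbb S$ be the union of the corresponding chains of balls. Let $\eta$ be the minimum of their $\eta_x$, of $\rho/2$, and of $1/\Lambda$.

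For small $\varepsilon$, (A1) holds. Moreover, under every $g\in\Sigma$, the chosen inputs map each ball of a chain into the next one with margin $\eta$. Thus every state in $\mathbb S$ reaches $\mathcal B_\delta$ in a bounded number of steps. It then converges at rate $\theta$ inside $\mathcal B_{\rho/2}$, and $\mathcal B_\rho\subseteq\mathbb S$. This proves (A2) with $c$ independent of $g$ and of the data. Finally, (A3) follows from Lemma II.2 and Proposition IV.5 applied to $g$. ∎

### C. Necessity of the test

We use the following fact. If a matrix $F$ has no eigenvalue of modulus $\sqrt{\lambda'}$, there is a quadratic form $S$ with
$$S(Fy)-\lambda'S(y)>0\qquad\forall y\ne0. \tag{10}$$
Indeed, take $S(y)=|y_+|^2-|y_-|^2$ with adapted Euclidean norms on the spectral subspaces outside and inside that circle.

*Proof of Theorem III.2(b).* Fix $s'$. It suffices to find a plant $g$ with (4) that is arbitrarily $C^{s'}$-close to $f$ and agrees with $f$ on $\mathcal D$. Let $\chi$ be a smooth cutoff that equals one near $0$ and whose support avoids $\mathcal D\setminus\{0\}$. With $\theta=1$, either (H2) fails, or (H1) fails for every $q$.

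*Case 1: (H2) fails for $(\lambda,w)$ with $\|w\|=1$.* By Lemma II.3, $J_w\ge0$ on all linear loops. For $x\in T_1$, define
$$P(x):=\inf\ \tfrac12\sum_{t=0}^{N-1}\lambda^{N-1-t}z_t^\top H_wz_t,$$
where the infimum is over all $N$ and all trajectories of the linearization from $x_0=0$ to $x_N=x$. Appending a fixed return from $x$ to $0$ shows that $P(x)$ is finite. For fixed $N\ge n$, the infimum is a quadratic form in $x$, and it is nonincreasing in $N$. Hence $P$ is a quadratic form, and
$$\tfrac12z^\top H_wz-P(Ax+Bu)+\lambda P(x)\ge0\qquad\text{on }T_1\times\mathbb R^m. \tag{11}$$

Let $\pi$ be the orthogonal projection onto $T_1^\perp$, and note that $w\in T_1^\perp$. Put
$$g(z):=f(z)+\chi(z)\big(\varepsilon\|z\|^2w+\varepsilon'\pi Ax\big),\qquad\lambda':=(1+\varepsilon')\lambda>1.$$
The linearization is unchanged on $T_1\times\mathbb R^m$. It induces $F=(1+\varepsilon')\pi A|_{T_1^\perp}$ on $T_1^\perp$, and $w$ is a left eigenvector for $\lambda'$. For all but finitely many $\varepsilon'$, there is a form $S$ with (10). Define
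$$\psi(x):=w^\top x-P(x-\pi x)+\beta S(\pi x).$$

The function $\psi(g(z))-\lambda'\psi(x)$ has no linear part. By (11), its quadratic part is positive definite on the subspace $\{\pi x=0\}$ if $0<\varepsilon'\ll\varepsilon$. By (10), it is then positive definite on the whole space for large $\beta$. This gives (4) near $0$, and $\psi(rw)>0$ for small $r>0$.

*Case 2: (H1) fails for every $q$.* Choose $q_0\ge2$ with $T_q=T_{q_0}$ for all $q\ge q_0$. The map $F_0$ induced by $A$ on $\mathbb R^n/T_{q_0}$ has spectral radius at least one. Apply Lemma IV.3 with $q=(s'+1)q_0$. Write $x=(\xi,y)$, where $\xi$ has weights at most $q_0$ and $y$ has weight $q+1$. The $y$-component of $f$ is
$$f_y(\xi,y,u)=E(\xi,u)+(F_0+O(\|z\|))\,y,$$
where $E$ has weighted order greater than $q$, and hence ordinary order greater than $s'$.

Take $\chi(z)=\chi_0(z/r)$ for a fixed cutoff $\chi_0$. Then $\|\chi E\|_{C^{s'}}=O(r)$. Define $g$ by replacing $f_y$ with $(1+\varepsilon'\chi)(f_y-\chi E)$. Choosing first $r$ and then $\varepsilon'>0$ small makes $g$ arbitrarily close to $f$. Near $0$,
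$$y^+=(F+O(\|z\|))\,y,\qquad F=(1+\varepsilon')F_0.$$
Choose $\sqrt{\lambda'}$ strictly between one and the spectral radius of $F$, avoiding the moduli of its eigenvalues. The form $S$ in (10) then takes positive values, and $\psi=S(y)$ satisfies (4) near $0$.

In both cases, a trajectory in $\mathcal B_\rho$ with $\psi(x_0)>0$ would satisfy $\psi(x_t)\to\infty$, which is impossible. ∎

*Proof of Corollary III.3.* Lemma II.2 and Proposition IV.5 give 1)⇒3), and 3)⇒2) is trivial. The preceding proof gives 2)⇒1). ∎

## V. Examples

If every uncontrollable eigenvalue of modulus at least one is real and positive, then (H2) implies (H1) with $q=2$, by the argument in Step 1 of Proposition IV.5. We use this in the first two examples.

**Nonholonomic systems.** Sample $\dot x=\sum_{i=1}^mu_ig_i(x)$ with any fixed period, where the $g_i$ are smooth and the $g_i(0)$ are linearly independent. Then $A=I$, and a linear loop is an input whose primitive $U$ is a closed curve. The second-order expansion of the flow and (2) give
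$$J_w=\sum_{i<j}w^\top[g_i,g_j](0)\oint U_i\,\mathrm dU_j.$$
Rectangles in the coordinate planes realize each term with either sign. Hence the plant passes the test if and only if the vectors $g_i(0)$ and $[g_i,g_j](0)$ span $\mathbb R^n$.

The unicycle passes, although its linearization is not stabilizable. The kinematic car, with four states and two inputs, fails although it is controllable. For the car, a guarantee needs structural knowledge of the kind used in [11], and no finite number of samples can replace it.

**An unstable uncontrollable mode.** For $\lambda>1$ and $\beta>0$, consider
$$x_1^+=x_1+u,\qquad x_2^+=\lambda x_2+x_1^2-\beta u^2.$$
With $w=\pm(0,1)^\top$, we get $\Pi_w(\zeta)=\pm2|\zeta-\lambda|^2(1-\beta|\zeta-1|^2)$. The plant passes if and only if
$$(\sqrt\lambda-1)^2<1/\beta<(\sqrt\lambda+1)^2.$$

**The sign of the eigenvalue.** For odd $q\ge3$, both plants $x^+=\pm2x+u^q$ can be steered to the origin in one step from small states. The plant $2x+u^q$ fails (H2). The plant $-2x+u^q$ passes, since $T_q=\mathbb R$ and (H2) is void. As $x^+=-2x$ fails, no Taylor polynomial of fixed degree decides the test.

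**Memory cannot be dropped in general.** Let $f=-2x+u^3$, and let an arbitrary static feedback $u=\kappa(x)$ render $x=0$ asymptotically stable for $f$. Then there are arbitrarily small $x\ne0$ with $|f(x,\kappa(x))|<|x|$, so that $|x|<|\kappa(x)|^3<3|x|$.

For such an $x$, add $\varepsilon\chi(z)u$ to $f$, where $\chi$ is the cutoff from Subsection IV-C and
$$\varepsilon=\frac{3x-\kappa(x)^3}{\kappa(x)}=O(|x|^{2/3}).$$
For small $x$, the resulting plant lies in $\Sigma$ and has $x$ as a closed-loop equilibrium. So no static feedback, and in particular no standard MPC law with a frozen surrogate, stabilizes all consistent plants on a common neighborhood. Algorithm III.1 does.

## VI. Conclusions and outlook

For smooth plants with a known equilibrium and invertible state Jacobian, we characterized when finite data and a smoothness bound of sufficiently high order certify asymptotic stabilization. If the nonlinear Hautus test is passed, one predictive controller stabilizes all plants consistent with sufficiently good data. Otherwise, an unstable Koopman super-eigenfunction remains compatible with every finite data set.

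Algorithm III.1 shows what is attainable. It optimizes over a set of functions and uses exact closed-loop measurements, and we make no claim about its computational cost. It remains open whether the constants in (3) can be chosen uniformly over the consistent plants, and whether a static feedback ever suffices when the linearization is not stabilizable.
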